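\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Gp}{\mathrm{G}_{\rm p}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\mmse}{mmse}

\title{\bf The Secure-Communication Cost of Differentially Private\\ Averaging over Public-Private Networks}
\author{Claude}
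\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much secure communication a group of agents needs in order to average their data with differential privacy against an eavesdropper, when public communication is free. Wang, Liu, Manchester and Shi showed that gossiping real numbers over a sparse private network allows any privacy level and any accuracy, with a prescribed probability. We first give a mechanism that provides their guarantee with probability one and sends at most one short binary message on each edge of a spanning forest. Next, we prove that on every private network its cost is optimal among all interactive protocols, up to a doubly logarithmic number of bits per agent. For adjacency radius $\mu$ in the $p$-norm, $1\le p\le2$, privacy level $\epsilon$ and mean square error $\nu$, the optimal number of secure bits is
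\[
\min_{\mathrm F}\sum_{e\in\mathrm F}\Big[\tfrac12\log_2\Gamma+\Big(\tfrac34-\tfrac1{2p}\Big)\log_2\min\big\{n_e,\Gamma^{p/(2-p)}\big\}\Big],\qquad \Gamma=\frac{\mu^2}{\epsilon^2\nu},
\]
provided that $\Gamma$ and $\epsilon/\delta$ are at least polylogarithmic. Here $\mathrm F$ ranges over the spanning forests of the private network, and $n_e$ counts the agents on the smaller side of $e$. For example, reaching the accuracy of a trusted curator under $1$-norm adjacency takes about $\frac12\log_2n$ secure bits per agent on a complete graph of $n$ agents, and about $\frac34\log_2n$ on a ring.
\end{abstract}

\section{Introduction}

Averaging is a basic step in distributed estimation, control and learning. Every agent holds a number, and the agents exchange messages until each of them knows the mean. These messages depend on the numbers, so anyone who listens to them may learn data that the agents wish to keep confidential.

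Differential privacy \cite{DMNS} limits what such a listener can learn. If all messages are exposed, it is paid for with accuracy \cite{Nozari}. Wang, Liu, Manchester and Shi \cite{WLMS} avoid this loss by adding a sparse private network of encrypted links to the public network. The agents first mask their data by a Privacy-Preserving/Summation-Consistent (PPSC) gossip mechanism over the private network, and then run consensus in public. Theorems 1 and 2 of \cite{WLMS} state that any privacy level and any accuracy can be reached in this way, with any probability $\rho<1$.

The reason for using two networks is that secure communication is expensive. However, the mechanism of \cite{WLMS} sends exact real numbers over the private links, so its guarantee does not say how much secure communication is needed. We strengthen the guarantee by proving it under a finite budget of secure bits, and we show that this budget is essentially the smallest possible.

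\subsection{Contributions}

Let the private network have $n$ agents and $q$ connected components. Our results are as follows.
\begin{itemize}
\item We construct a Checkpoint PPSC mechanism, in which a few noisy partial sums are published in order to shorten the private messages (Theorem \ref{th:mech}). It sends at most $n-q$ private messages of fixed lengths, and it has no failure probability besides $\delta$. The number of consensus steps that follow does not depend on the privacy level (Theorem \ref{th:ac}). In comparison, \cite{WLMS} uses on the order of $n\log(n/(1-\rho))$ real-valued private messages when $q=1$, and its number of consensus steps grows as the privacy requirement tightens.
\item We prove a matching lower bound for every private network (Theorem \ref{th:lower}). It allows nonlinear protocols, network coding, any number of rounds and unlimited public messages. The two bounds agree in the coefficient of the accuracy term and in the coefficient of the topology term.
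\end{itemize}
The topology coefficient is $\frac12$ for Euclidean adjacency, which is the setting of \cite{WLMS}, and falls to $\frac14$ for $1$-norm adjacency. It may be surprising that it stays positive. Under $1$-norm adjacency, privacy permits all partial sums along a path to be published with polylogarithmic error \cite{CSS}, so the uncertainty of a partial sum does not explain the cost. The cost comes from generating noise that is correlated over long distances.

\subsection{Related Work}

The PPSC framework originates in \cite{LWMS}. Later work on correlated noise reaches or approaches the accuracy of a trusted curator \cite{Sabater,Allouah,Vithana,Pathegama}, and \cite{Ren} studies privacy for inputs restricted to an affine manifold. These results concern accuracy and noise levels rather than the least number of secure bits. For perfectly secure summation over a finite field, Sun \cite{Sun} finds the capacity region on a complete graph with colluding parties, and \cite{Chou,Zhang} treat bounded leakage and ring networks. Separate public and private bit budgets are studied for a linear recovery problem in \cite{Minimax}. We know of no earlier characterization of the secure cost of differentially private averaging on a general graph.

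The closest formula comes from lossy computation without privacy \cite{Su,Yang}. Yang, Grover and Kar \cite{Yang} determine the rate needed to sum Gaussian sources along a given tree as the distortion tends to zero. Their expression has the form of ours for $p=2$ on a tree, and our Lemma \ref{le:cut} is a version of their distortion accumulation. Their model has no public channel and no counterpart of the case $p<2$. Logarithmic memory bounds for approximate summation of a stream \cite{BGW,BGLWWZ} are related to the case of a path.

We borrow several tools. The checkpoints extend the two-level counter of Chan, Shi and Song \cite{CSS} to trees, and the rounding is analyzed by lattice smoothing \cite{MR}. The lower bound uses the relation between mutual information and mean square error of Guo, Shamai and Verd\'u \cite{GSV}. Its pairing step (Lemma \ref{le:pair}) was suggested by Wyner's common information \cite{Wyner} and by Hankel-operator bounds for linear systems \cite{Green}.

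\medskip
\noindent{\bf Notation.} Logarithms and entropies are in base $2$. We write $\|\cdot\|$ for the Euclidean norm and $\eb_i$ for the $i$-th unit vector. For a vector $x$ and an index set $U$, $x_U$ is the restriction and $x(U)=\sum_{i\in U}x_i$. We put $\mmse(\xi\,|\,\cG)=\E\|\xi-\E[\xi\,|\,\cG]\|^2$. Constants in $O(\cdot)$ depend only on $p$.

\section{Problem Definition}

\subsection{Averaging over Public-Private Networks}

Agent $i\in\V=\{1,\dots,n\}$ holds $d_i\in\R$, and all agents want $\bar d=\db(\V)/n$. They communicate over a public graph $\mathrm G$ and a private graph $\Gp$, whose components are $\V^1,\dots,\V^q$.

\medskip
\noindent{\bf Standing Assumption.} (i) Both graphs are undirected, $\mathrm G$ is connected, and $\Gp$ has no isolated agent. (ii) The eavesdropper sees all public messages and no private message.
\medskip

A protocol proceeds in rounds. The messages and the output $x_i$ of agent $i$ are measurable functions of its input, its own independent random seed, and the messages it has received. Public messages may be real numbers. Since $\mathrm G$ is connected, we regard them as broadcast, and we denote their sequence by $\Pi$. Private links carry bits according to a schedule fixed in advance. Link $e$ carries $b_e$ bits in total, which form a string $W_e$. The \emph{secure cost} is $B=\sum_eb_e$.

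\subsection{Differential Privacy and Computation Accuracy}

Fix $1\le p\le2$, $\mu>0$, $0<\epsilon\le1$, $0<\delta<1/2$ and $\nu>0$. Let $\cS=\{x\in\R^n:x(\V^k)=0\text{ for all }k\}$.

\begin{definition}\label{de:main}
Two inputs are $\mu$-adjacent if $\|\db-\db'\|_p\le\mu$ and $\db-\db'\in\cS$.

(i) A protocol is $(\epsilon,\delta)$-differentially private if $\Prob_{\db}(\Pi\in A)\le e^\epsilon\,\Prob_{\db'}(\Pi\in A)+\delta$ for all $\mu$-adjacent $\db,\db'$ and all measurable $A$.

(ii) A protocol is $\nu$-accurate if $\E\|\xb-\bar d\1\|^2\le\nu$ for every input.
\end{definition}

Inputs that are adjacent in the sense of \cite{WLMS} have equal component sums, because gossip preserves these sums. Hence (i) with $p=2$ protects every pair protected there. Privacy for $\epsilon=1$ also implies privacy for larger $\epsilon$.

Our bounds use the quantities
\[
\tau=\frac\mu\epsilon,\qquad \Gamma=\frac{\tau^2}{\nu},\qquad \alpha=\frac2p-1\in[0,1],\qquad c_p=\frac{2-\alpha}4=\frac34-\frac1{2p}.
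\]
Roughly, $\Gamma$ is the factor by which the required error is below that of independent local noise. We assume $\Gamma\ge1$, and read $\Gamma^{1/\alpha}$ as $\infty$ when $\alpha=0$.

A spanning forest $\mathrm F$ consists of one spanning tree for each component of $\Gp$. Deleting an edge $e\in\mathrm F$ splits its tree in two, and $n_e$ is the size of the smaller part. Define
\begin{equation}\label{eq:R}
\Lambda(M)=\min_{\mathrm F}\sum_{e\in\mathrm F}\log\min\{n_e,M\},\qquad
B^\ast=\frac{n-q}{2}\log\Gamma+c_p\,\Lambda\big(\Gamma^{1/\alpha}\big).
\end{equation}

\section{Checkpoint PPSC Mechanism and Averaging Consensus}

In this section we construct a mechanism whose secure cost is essentially $B^\ast$, and then combine it with consensus over the public network.

\subsection{Checkpoint PPSC Mechanism}

As in \cite{LeNy,WLMS}, let $\kappa(\epsilon,\delta)=(w+\sqrt{w^2+2\epsilon})/(2\epsilon)$, where $w$ is the upper $\delta$-quantile of $\cN(0,1)$. Set
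\[
\ell=\ln\frac{8(n+2)}\delta,\quad \sigma_0=\mu\kappa(\epsilon,\delta/2),\quad \sigma^2=18\ell\sigma_0^2,\quad \nu_0=\frac\nu8,\quad h=\sqrt{\frac{\nu_0}\ell},\quad m_\ast=\Big(\frac{2\sigma_0^2}{\nu_0}\Big)^{1/\alpha},
\]
with $m_\ast=\infty$ when $\alpha=0$. Note that $\tau/2\le\sigma_0=O(\tau\sqrt\ell)$.

\medskip
\noindent{\it Pieces.} Take a forest attaining $\Lambda(\Gamma^{1/\alpha})$. Root each tree at a centroid, so that $n_e$ agents lie below each edge $e$. Going up from the leaves, delete the edge above an agent whenever its remaining subtree has at least $m_\ast$ agents. The resulting rooted trees are called \emph{pieces}, and $\Tr_v$ denotes the subtree of $v$ within its piece. A piece $Q$ has weight $w_Q=|Q|$ if it is a whole component, and $w_Q=\max\{|Q|,m_\ast\}$ otherwise. Each component has at most one piece smaller than $m_\ast$, so $\sum_Qw_Q\le2n$.

\medskip
\noindent{\it Checkpoints.} An agent $v$ that is not the root of its piece has \emph{rank} $j=\lfloor\log|\Tr_v|\rfloor$. At most one of its children has the same rank. The agents of rank $j$ therefore form paths, called \emph{chains}, whose top agents have disjoint subtrees. Let $\omega_j=2^{2c_pj}\le2^j$, and give $v$ the label $\lfloor(|\Tr_v|-2^j)/\omega_j\rfloor$. Let $v^\circ$ be the lowest agent on the chain of $v$ with the same label. The agents $v^\circ$ are the \emph{checkpoints}. A chain of rank $j$ has at most $2^{j+1}/\omega_j$ checkpoints, and $|\Tr_v\setminus\Tr_{v^\circ}|<\omega_j$. Agent $v$ is allotted
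\[
b_v=\big\lceil\log\big(4\sigma\sqrt{\ell\omega_j}/h+4\big)\big\rceil
\]
secure bits. All random draws below are independent.

\begin{algorithm}[H]
\caption{Checkpoint PPSC mechanism}
{\bf Input:} $d_i$, $i\in\V$.
\begin{enumerate}
\item Each agent $i$ draws $z_i\in h\mathbb Z$ with probability proportional to $\exp(-(z_i-d_i)^2/(2\nu_0))$, and publishes $y_i=z_i+\cN(0,\sigma^2)$.
\item Going up from the leaves, each agent $v$ that is not the root of its piece does the following, where $j$ is its rank.
\begin{enumerate}
\item It computes $z(\Tr_v)$ from the messages of its children. If it is a checkpoint, it publishes $y'_v=z(\Tr_v)+\cN(0,\sigma^2\omega_j)$.
\item It forms the public prediction $\hat z_v=y'_{v^\circ}+y(\Tr_v\setminus\Tr_{v^\circ})$.
\item It divides the integer $z(\Tr_v)/h-\lfloor\hat z_v/h\rfloor$ by $2^{b_v}$, with remainder in $[-2^{b_v-1},2^{b_v-1})$. It publishes the quotient and sends the remainder privately to its parent, who recovers $z(\Tr_v)$.
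\end{enumerate}
\item The root $v$ of each piece $Q$ publishes $\beta_v=z(Q)+\cN(0,\nu_0w_Q)$. All other agents set $\beta_i=0$.
\end{enumerate}
{\bf Output:} $\beta_i$, $i\in\V$.
\end{algorithm}

\begin{theorem}\label{th:mech}
The Checkpoint PPSC mechanism
\begin{itemize}
\item[(i)] is $(\epsilon,\delta)$-differentially private;
\item[(ii)] is summation consistent up to $\E(\beta(\V)-\db(\V))^2\le n\nu/2$, for every $\db\in\R^n$;
\item[(iii)] sends at most $n-q$ private messages, and has secure cost $B\le B^\ast+O(n\log\log(n/\delta))$.
\end{itemize}
If $qm_\ast\le n$ and every piece is given weight $\max\{|Q|,m_\ast\}$, these statements remain true when the condition $\db-\db'\in\cS$ is removed from Definition \ref{de:main}.
\end{theorem}

\subsection{Discussion: The Origin of the Coefficient $c_p$}

The following informal calculation explains the design. Consider a path with a checkpoint after every $\omega$ agents. Between checkpoints the public prediction drifts by about $\sigma\sqrt\omega$. Checkpoint noise of the same size therefore does not lengthen the messages, which need about $\log(\sigma\sqrt\omega/h)$ bits.

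An adjacent input can move each of the $n/\omega$ published sums by about $\mu n^{1-1/p}$. Privacy then requires $(n/\omega)\,n^{2-2/p}\lesssim\omega$, that is, $\sqrt\omega\gtrsim n^{c_p}$. Deeper hierarchies of checkpoints can give better public predictions when $p<2$. Theorem \ref{th:lower} shows that they cannot reduce the secure cost beyond the error term.

\subsection{The Checkpoint Averaging Consensus Algorithm}

The $\beta_i$ are public, so each agent may simply output $\beta(\V)/n$. Alternatively, as in \cite{WLMS}, the agents may set $\xb_0=\beta$ and iterate
\begin{equation}\label{eq:cons}
\xb_{s}=(\mathbf I-\mathbf A)\xb_{s-1},\qquad s=1,\dots,T.
\end{equation}
Here $\mathbf A$ is the Laplacian of $\mathrm G$ with a common edge weight in $(0,1/n]$. Let $\lambda_{\rm G}$ be its second smallest eigenvalue.

\begin{theorem}\label{th:ac}
Both versions are $(\epsilon,\delta)$-differentially private and have secure cost at most $B^\ast+O(n\log\log(n/\delta))$. The first is $\nu$-accurate. The second satisfies $\E\|\xb_T-\bar d\1\|^2\le\nu$ as soon as
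\[
(1-\lambda_{\rm G})^{2T}\le\frac{\nu}{3n(\|\db\|^2+\nu)}.
\]
\end{theorem}

\section{Optimality over All Protocols}

In this section we state the matching lower bound. Let $L$ be the smallest power of two that is at least $\log(4n\Gamma)$.

\begin{theorem}\label{th:lower}
Suppose that $\Gamma\ge L^{12}$ and $\delta\le\epsilon/L^2$. On every private network, every $(\epsilon,\delta)$-differentially private and $\nu$-accurate protocol has
\[
B\ge B^\ast-O(n\log L).
\]
Consequently, the least possible secure cost is $B^\ast\pm O\big(n\log\log(n\Gamma/\delta)\big)$.
\end{theorem}

The proof draws the inputs from a Gaussian law and slices $\Gp$ into layers by distance. The strings crossing the boundary of a region give a good estimate of the sum in that region. We reveal these estimates through Gaussian noise that is gradually reduced. Privacy forces the estimates in distant layers to keep a common uncertain offset. Since they are independent given the strings at the midpoint between them, those strings must carry information about the offset. Integrating over the noise level gives the coefficient $c_p$, and a combinatorial argument turns the resulting count into $\Lambda$.

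\section{Case Studies}

In this section we evaluate the optimal cost in some examples, under the hypotheses of Theorem \ref{th:lower}.

\subsection{Shallow Networks and Rings}

If all components of $\Gp$ have diameter at most $D$, a breadth-first forest has $\sum_en_e\le(n-q)D$. By concavity, $\Lambda(M)\le(n-q)\log D$. For $D$ polylogarithmic in $n$, the topology term is thus absorbed in the error term.

On a ring every spanning tree is a path, so $\Lambda(M)=n\log\min\{n,M\}-O(n)$. The table lists the optimal value of $B/(n-q)$ up to the doubly logarithmic term.
\begin{center}
\begin{tabular}{lcc}
\hline
Private network & $p=2$ & $p=1$\\
\hline
Polylogarithmic diameter & $\frac12\log\Gamma$ & $\frac12\log\Gamma$\\[2pt]
Ring or path & $\frac12\log\Gamma+\frac12\log n$ & $\frac12\log\Gamma+\frac14\log\min\{n,\Gamma\}$\\[2pt]
\hline
\end{tabular}
\end{center}

\subsection{The Accuracy of a Trusted Curator}

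Let $\Gp$ be connected, let $p=1$ and $\delta=n^{-2}$, and fix $\epsilon$. A curator who adds $\cN(0,\sigma_0^2)$ to the sum has accuracy $\sigma_0^2/n$. Take $\nu=16\sigma_0^2/n$. Then $m_\ast=n$, so Theorem \ref{th:mech} protects all pairs with $\|\db-\db'\|_1\le\mu$, whether or not their sums agree. Theorem \ref{th:lower} also applies to this stronger requirement.

Here $\Gamma=\Theta(n/\log n)$. Up to $O(\log\log n)$, the optimal cost per agent is therefore $\frac12\log n$ on a complete graph and $\frac34\log n$ on a ring. The inputs need not be bounded. For comparison, the usual reduction to modular summation \cite{Balle} uses words of about $\frac32\log n$ bits for inputs in $[0,1]$.

\section{Conclusions}

We have obtained the averaging guarantee of \cite{WLMS} with probability one and with a number of secure bits that is optimal on every private network, up to a doubly logarithmic term per agent. The topology enters only through the best spanning forest, with a coefficient set by the adjacency norm. As in the theorems of \cite{WLMS}, the adversary is an outside eavesdropper. It remains open to find the cost against colluding agents, and to close the remaining gap.

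\appendix

\section{Proof of Theorem \ref{th:mech}}

\subsection{A technical lemma}

Call the numbers $y_i$, $y'_v$ and $\beta_v$ published in steps 1, 2(a) and 3 the \emph{releases}. Each release is $z(U)$ for some set $U$, plus independent Gaussian noise of some variance $\varsigma_U^2$. Define $J(x)=\sum x(U)^2/\varsigma_U^2$, the sum being over all releases.

\begin{lemma}\label{le:J}
We have $J(x)\le\|x\|_p^2/\sigma_0^2$ for $x\in\cS$, and $J(x)\le2\|x\|^2/\nu_0$ for $x\in\R^n$.
\end{lemma}

\begin{proof}
We use H\"older's inequality $\|x_U\|_1^2\le|U|^{1-\alpha}\|x_U\|_p^2$. We also use $\sum_U\|x_U\|_p^2\le\|x\|_p^2$ for disjoint sets $U$, which holds because $p\le2$.

Consider a chain of rank $j$ whose top agent has subtree $U$, so that $|U|<2^{j+1}$. Its checkpoints contribute at most
\[
\frac{2^{j+1}}{\omega_j}\cdot\frac{\|x_U\|_1^2}{\sigma^2\omega_j}
=\frac{2\cdot2^{j(\alpha-1)}}{\sigma^2}\|x_U\|_1^2
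\le\frac4{\sigma^2}\min\big\{\|x_U\|_p^2,\;2^{j\alpha}\|x_U\|^2\big\}.
\]
There are at most $2\ell$ ranks, and each satisfies $1\le2^{j\alpha}\le2\sigma_0^2/\nu_0$. The releases of step 1 contribute $\|x\|^2/\sigma^2$. Since $9\ell/\sigma^2=1/(2\sigma_0^2)$, steps 1 and 2 together contribute at most $\min\{\|x\|_p^2/(2\sigma_0^2),\|x\|^2/\nu_0\}$.

A piece $Q$ contributes $x(Q)^2/(\nu_0w_Q)\le\|x_Q\|^2/\nu_0$, which gives the second claim. If $w_Q=\max\{|Q|,m_\ast\}$, its contribution is also at most $\|x_Q\|_p^2/(\nu_0m_\ast^\alpha)=\|x_Q\|_p^2/(2\sigma_0^2)$. Otherwise $Q$ is a whole component and $x(Q)=0$ for $x\in\cS$. This gives the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:mech}}

Define the \emph{ideal} releases by taking $z\sim\cN(\db,\nu_0\mathbf I)$ in place of the rounding in step 1. Let $\eta=e^{-\ell}<1/64$. If $\varphi$ is a Gaussian density on $\R^n$ with covariance at least $(\ell/3)\mathbf I$, Poisson summation gives
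\begin{equation}\label{eq:poisson}
\Big|\sum_{a\in\mathbb Z^n}\varphi(a)-1\Big|\le\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-2\pi^2\ell\|k\|^2/3}\le(1+3e^{-6\ell})^n-1\le\eta .
\end{equation}
Fix the values of the releases. As a function of $a=z/h$, the ideal joint density is a multiple of a Gaussian density. Its precision form is $\|a\|^2/\ell+h^2J(a)\le3\|a\|^2/\ell$, by Lemma \ref{le:J}. Apply (\ref{eq:poisson}) to this function and to the normalizing constant of the rounding. It follows that the ratio of the actual density of the releases to the ideal density lies in
\begin{equation}\label{eq:ratio}
\Big[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}\Big]\subset[1-2\eta,\,1.04].
\end{equation}

(i) Adding standard Gaussian noise to a vector of Euclidean sensitivity at most $1/\kappa(\epsilon,\delta/2)$ is $(\epsilon,\delta/2)$-differentially private \cite{LeNy}. By Lemma \ref{le:J}, this applies to the vector $(\db(U)/\varsigma_U)_U$. The ideal releases arise from its noisy version by rescaling and adding independent noise, so they are $(\epsilon,\delta/2)$-differentially private.

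The error $\hat z_v-z(\Tr_v)$ is centered Gaussian with variance at most $2\sigma^2\omega_j$. The quotient published by $v$ is zero unless this error exceeds $2\sigma\sqrt{\ell\omega_j}$ in absolute value, which has probability at most $\eta$. Hence, for every input, $\Pi$ is within total variation $(n+2)\eta$ of the ideal releases accompanied by zero quotients. Statement (i) follows from $(1+e^\epsilon)(n+2)\eta\le\delta/2$.

(ii) For the ideal releases, $\beta(\V)-\db(\V)$ is centered with variance $\nu_0(n+\sum_Qw_Q)\le3n\nu/8$. Now use (\ref{eq:ratio}).

(iii) Each forest edge carries at most one message. If $v$ sends over $e$, then $|\Tr_v|\le\min\{n_e,m_\ast\}$. Since $\sigma^2/h^2=O(\ell^3\Gamma)$ and $2\sigma_0^2/\nu_0=O(\ell\Gamma)$, we get
\[
b_v\le\tfrac12\log\Gamma+c_p\log\min\{n_e,\Gamma^{1/\alpha}\}+O(\log\ell).
\]
Summing over the forest proves (iii).

With the modified weights, the first claim of Lemma \ref{le:J} holds for all $x\in\R^n$, and $\sum_Qw_Q\le n+qm_\ast\le2n$. The same proof then gives the last assertion. \qed

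\section{Proof of Theorem \ref{th:ac}}

Both versions only process public values, so privacy and secure cost are those of Theorem \ref{th:mech}. The first version has error $\E(\beta(\V)-\db(\V))^2/n\le\nu/2$.

The iteration (\ref{eq:cons}) preserves the mean and contracts its orthogonal complement by the factor $1-\lambda_{\rm G}$. Its error is thus at most $\nu/2+(1-\lambda_{\rm G})^{2T}\E\|\beta\|^2$. By (\ref{eq:ratio}), $\E\|\beta\|^2\le1.04(n\|\db\|^2+3n\nu/8)$, so the second term is at most $\nu/2$. \qed

\section{Proof of Theorem \ref{th:lower}}

\subsection{Preliminaries}

Since $B^\ast\le nL$, we may assume $B\le nL$. Run the protocol on the input $X\sim\cN(0,\tau^2\mathbf I)$. Let $Y_i$ consist of $X_i$ and the seed of agent $i$, and let $W=(W_e)_e$. For $U\subseteq\V$, let $W_{\partial U}$ collect the strings on links with exactly one end in $U$, and put
\[
\widehat X(U)=\E[X(U)\,|\,\Pi,W_{\partial U}],\qquad\Delta(U)=X(U)-\widehat X(U).
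\]
We use four standard facts.
\begin{itemize}
\item[(F1)] Two variables that are independent given a $\sigma$-field remain so when the field is enlarged by a function of the field and one of the two variables.
\item[(F2)] Let $\theta'\in\R^N$ have independent Gaussian entries of variance at least $1$, and let $\mathbf M$ have determinant $1$. Then $I(\theta';\cY)\ge\frac N2\log\big(N/\mmse(\mathbf M\theta'\,|\,\cY)\big)$. This is the maximum entropy property of the Gaussian law.
\item[(F3)] Observing $\xi+Z$, where $Z\sim\cN(0,\varsigma^2\mathbf I)$ is independent of everything else, adds at most $\E\|\xi-\xi'\|^2/\varsigma^2$ bits of information about the other variables. Here $\xi'$ is any function of the earlier observations.
\item[(F4)] If $\E\|\xi\|^2<\infty$ and $Z\sim\cN(0,\mathbf I)$ is independent of $(\xi,\cH)$, then by \cite{GSV}
\[
I(\xi;\sqrt s\,\xi+Z\,|\,\cH)=\frac{\log e}2\int_0^s\mmse(\xi\,|\,\cH,\sqrt r\,\xi+Z)\,dr .
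\]
\end{itemize}

\begin{lemma}\label{le:cut}
Given $(\Pi,W_{\partial U})$, the variables $Y_U$ and $Y_{\V\setminus U}$ are independent. If $U_1,U_2,\dots$ are disjoint sets not containing $i$, then
\[
\sum_j\E\Delta(U_j)^2\le\E\big(X(\V)-nx_i\big)^2 .
\]
\end{lemma}

\begin{proof}
Everything computed on one side of the cut is a function of that side's variables $Y$ and of the earlier messages in $(\Pi,W_{\partial U})$. The first claim follows by applying (F1) to one message at a time, with martingale convergence if there are infinitely many rounds.

Thus $\Delta(U_j)$ is orthogonal to every square-integrable function of $(\Pi,W_{\partial U_j},Y_{\V\setminus U_j})$. Such functions include $\Delta(U_{j'})$ for $j'\ne j$, and $X(\V)-nx_i-\Delta(U_j)$. Expanding $\E\big(X(\V)-nx_i-\sum_j\Delta(U_j)\big)^2\ge0$ gives the second claim.
\end{proof}

Privacy is used only in the next lemma.

\begin{lemma}\label{le:leak}
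Let $\ub_1,\dots,\ub_N\in\cS$ satisfy $\|\ub_j\|_p\le\tau/L^2$ and $\sum_j\ub_j\ub_j^\top\preceq\tau^2\mathbf I$. Write $X=X^0+\sum_j\theta_j\ub_j$, where $\theta\sim\cN(0,\mathbf I)$ is independent of the Gaussian vector $X^0$. Let $\theta'=\theta+\zeta$, where $\zeta\sim\cN(0,\varsigma^2\mathbf I)$ is independent of everything else and $\varsigma^2\ge1/\Gamma$. Then
\[
I(\theta';X^0,\Pi)=O(N/L+1).
\]
\end{lemma}

\begin{proof}
Suppose $\db-\db'\in\cS$ and $\|\db-\db'\|_p\le\tau$. Applying privacy along $\lceil1/\epsilon\rceil$ equal steps gives
\begin{equation}\label{eq:group}
\Prob_{\db}(\Pi\in A)\le8\,\Prob_{\db'}(\Pi\in A)+7\delta/\epsilon .
\end{equation}
Split the indices into $\lceil N/L\rceil$ groups of size at most $L$. By independence and the chain rule, it suffices to show for each group $S$ that $I(\theta'_S;\Pi)=O(1)$ when $X^0$ and the $\theta_j$, $j\notin S$, are fixed.

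Let $P$ be the joint law of $(\theta'_S,\Pi)$, and let $P'$ be the product of its marginals. The law $P'$ is obtained by running the protocol with an independent copy $\tilde\theta_S$ in place of $\theta_S$. Except with probability $Le^{-L^2/4}$, we have $|\theta_j-\tilde\theta_j|\le L$ for all $j\in S$, and then the two inputs are within $\tau$ in the $p$-norm. By (\ref{eq:group}), $P(A)\le8P'(A)+\delta_1$ for all $A$, where $\delta_1=O(L^{-2})$.

Let $f=dP/dP'$ and $\pi=P(f>16)$. Then $\pi\le\pi/2+\delta_1$, so $\pi\le2\delta_1$. For a Gaussian pair $(\theta_j,\theta'_j)$, the $\chi^2$-divergence of the joint law from the product law is $\varsigma^{-2}$. Data processing therefore gives $\E_Pf\le(1+\Gamma)^L\le2^{L^2}$. By Jensen's inequality on the event $f>16$,
\[
I(\theta'_S;\Pi)=\E_P\log f\le4+\pi\log(2^{L^2}/\pi)=O(1).\qedhere
\]
\end{proof}

\subsection{The accuracy term}

\begin{lemma}\label{le:main}
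$H(W\,|\,\Pi)\ge\frac{n-q}2\log\Gamma-O(n\log L)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{le:cut} to all singletons other than $\{i\}$, and sum over $i$. This gives $\sum_j\E\Delta(\{j\})^2\le n^2\nu/(n-1)\le2n\nu$. Hence $\mmse(X\,|\,\Pi,W)\le2n\nu$.

Order the agents within each component. There are $N=n-q\ge n/2$ agents $i$ with a successor $i'$. For these put $\ub_i=\frac\tau{2L^2}(\eb_i-\eb_{i'})$, and apply Lemma \ref{le:leak} with $\varsigma^2=1/\Gamma$. Let $\mathbf M\theta$ list the coordinates of $\sum_i\theta_i(\eb_i-\eb_{i'})$ at these $N$ agents. The matrix $\mathbf M$ is unit triangular, and $\mathbf M\theta$ is a subvector of $2L^2(X-X^0)/\tau$. Therefore
\[
\mmse(\mathbf M\theta'\,|\,X^0,\Pi,W)\le\frac{8L^4n}\Gamma+\frac{2n}\Gamma\le\frac{20L^4N}\Gamma .
\]
By (F2), $I(\theta';X^0,\Pi,W)\ge\frac N2\log(\Gamma/(20L^4))$. By Lemma \ref{le:leak}, the left side is at most $O(n)+H(W\,|\,\Pi)$.
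\end{proof}

\subsection{Layers and blocks}

Some agent $i^\ast$ satisfies $\E(X(\V)-nx_{i^\ast})^2\le n\nu$. Choose a root in every component of $\Gp$, with $i^\ast$ among the roots. Let $K\ge0$ be the largest integer such that
\[
2^K\le n\qquad\text{and}\qquad2^{K\alpha}\le\Gamma/L^{12}.
\]
Note that $K+1\le L$. The \emph{depth} of an agent is its distance from its root plus an integer offset, chosen below. \emph{Layer} $t$ consists of the agents of depth $t$. Let $W_t$ collect the strings on links between layers $t-1$ and $t$.

A \emph{$k$-slab} consists of the layers $j2^k\le t<(j+1)2^k$, where the integer $j$ is its index. A \emph{$k$-block} is a connected component of the subgraph of $\Gp$ induced by a $k$-slab. A block is \emph{long} if it meets the first and the last layer of its slab. Following a shortest path toward the root shows that a long block contains a path with exactly one agent in each layer of the slab. We fix such a path and call it the \emph{spine}. Let $\cC_k$ be the set of long $k$-blocks, so that $2^k|\cC_k|\le n$.

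Let $\cF_k$ be generated by $\Pi$ and the $W_t$ with $t$ divisible by $2^k$, and let $B_k$ be the total length of these $W_t$. For an offset uniform in $\{0,\dots,2^K-1\}$, the mean of $\sum_{k\le K}2^kB_k$ is at most $LB$. We can therefore fix the offset so that
\begin{equation}\label{eq:grid}
B_k\le nL^2/2^k,\qquad0\le k\le K.
\end{equation}

For $C\in\cC_k$ and a layer $t$ of its slab other than the first, let $C_t$ be the set of agents of $C$ with depth at least $t$. Put $\xi_{C,t}=\widehat X(C_t)$, and let $\xi^k$ be the vector of all these variables. A link leaving $C_t$ either goes to layer $t-1$ or leaves the slab. Hence $\xi_{C,t}$ is a function of $\cF_k$ and $W_t$. For a fixed residue of $t$ modulo $2^k$, the sets $C_t$ are disjoint and contain no root. Lemma \ref{le:cut} thus gives
\begin{equation}\label{eq:err}
\sum_{C\in\cC_k}\sum_t\E\Delta(C_t)^2\le2^kn\nu .
\end{equation}

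\begin{lemma}\label{le:forest}
$\Lambda(2^K)\le\sum_{k=0}^K2^k|\cC_k|+O(n\log L)$.
\end{lemma}

\begin{proof}
We build a random spanning forest. Let $g=L^2$. For each $k\le K$, choose a uniform residue modulo $g$, and mark the $k$-slabs whose index has that residue. An agent is marked if it lies in some marked slab. The expected number of marked agents is at most $n/L$. If $N_k$ counts the long blocks in marked $k$-slabs, then $\E N_k=|\cC_k|/g$.

A \emph{cluster} is either a single unmarked agent or a component of the subgraph induced by the marked agents. Span each cluster by a tree rooted at an agent of least depth, called its head. Attach every head that is not a root to a neighbor of smaller depth. The depths of heads strictly decrease along these attachments, so we obtain a rooted spanning forest.

Let $S_v$ be the subtree of $v$ in this forest. For unmarked $v$, let $a_v$ be the number of layers that $S_v$ meets. These layers are consecutive, and all proper descendants of $v$ are deeper than $v$. It follows that distinct unmarked agents have disjoint subtrees if they have the same depth, or if they have the same value of $a_v$. In particular, summing over unmarked agents gives $\sum_v|S_v|/a_v\le n\sum_{a\le n}1/a\le nL$. By concavity,
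\begin{equation}\label{eq:width}
\sum_v\log(1+|S_v|/a_v)\le n\log(1+L).
\end{equation}

Suppose that $v$ is unmarked and $a_v\ge g2^k$. Then $S_v$ contains an agent in the last layer of the first marked $k$-slab deeper than $v$. The $k$-block of that agent is long. It lies within one cluster, and hence within $S_v$. Distinct agents $v$ of the same layer give distinct blocks, and each marked slab serves fewer than $g2^k$ layers. So at most $g2^kN_k$ unmarked agents have $a_v\ge g2^k$.

Finally, every unmarked $v$ satisfies
\[
\log\min\{|S_v|,2^K\}\le\log(1+|S_v|/a_v)+\log g+\#\{0\le k\le K:a_v\ge g2^k\}.
\]
For marked $v$ the left side is at most $L$. The edge $e$ above $v$ has $n_e\le|S_v|$. Sum over $v$, use (\ref{eq:width}), and take expectations.
\end{proof}

\subsection{The topology term}

Let $k_0=10\log L$. In this subsection we prove
\begin{equation}\label{eq:top}
B\ge H(W\,|\,\Pi)+c_p\sum_{k=k_0}^K2^k|\cC_k|-O(n).
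\end{equation}
This is trivial if $K<k_0$, so assume $K\ge k_0$. Define
\[
s_k=2^k/L^4,\qquad m_k=Ls_k,\qquad r_k=4L^4\tau^{-2}s_k^{\alpha-2}.
\]
Then $r_{k-1}/r_k=2^{2-\alpha}\le4$. By the choice of $K$, we have $r_{k-1}2^km_k\nu\le16L^9s_k^\alpha/\Gamma\le16L^{-3}$ for $k\le K$. Consequently
\begin{equation}\label{eq:small}
\sum_{j=k}^Kr_{j-1}2^jn\nu\le\frac{32n}{L^3m_k},\qquad k_0\le k\le K.
\end{equation}

We reveal information in stages $k=K,K-1,\dots,k_0$. Stage $k$ reveals first $\cF_k$ and then
\[
O_k=\sqrt{r_{k-1}-r_k}\;\xi^k+Z_k,
\]
where the $Z_k$ are independent standard Gaussian vectors. Let $\cH_k$ be generated by $\cF_k$ and the $O_j$ with $j>k$. For $r\in[r_k,r_{k-1}]$, let $\cG_{k,r}$ be generated by $\cH_k$ and $\sqrt{r-r_k}\,\xi^k+Z_k$. Let $\cG$ be everything revealed at the end of the last stage.

For each $C\in\cC_k$, cut its slab into as many disjoint \emph{segments} of $m_k+2s_k$ consecutive layers as possible. The middle $m_k$ layers of a segment form a \emph{window} $w$ of $C$. Define
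\[
\mathcal E_k(r)=\sum_{C\in\cC_k}\ \sum_{w}\mmse\Big(\sum_{t\in w}\xi_{C,t}\,\Big|\,\cG_{k,r}\Big).
\]
The next lemma shows that uncertainty about these sums costs secure bits. The lemma after it shows that privacy keeps them uncertain.

\begin{lemma}\label{le:pair}
$\displaystyle\sum_tI(W_t;O_k\,|\,\cH_k)\ge\frac{\log e}4\int_{r_k}^{r_{k-1}}\mathcal E_k(r)\,dr$.
\end{lemma}

\begin{proof}
Put $D^t=\E[\xi^k\,|\,\cG_{k,r},W_t]-\E[\xi^k\,|\,\cG_{k,r}]$. The observation $O_k$ depends on the other variables only through $\xi^k$. Applying (F4) twice,
\begin{equation}\label{eq:immse}
I(W_t;O_k\,|\,\cH_k)=I(\xi^k;O_k\,|\,\cH_k)-I(\xi^k;O_k\,|\,\cH_k,W_t)=\frac{\log e}2\int_{r_k}^{r_{k-1}}\E\|D^t\|^2\,dr .
\end{equation}

By Lemma \ref{le:cut}, applied to the agents of depth less than $t$, the families $(W_a)_{a\le t}$ and $(W_a)_{a\ge t}$ are independent given $(\Pi,W_t)$. By (F1), this remains true after revealing $\cF_k$. Each further coordinate observed in $\cG_{k,r}$ is a function of $\cF_k$, a single $W_a$ and its own independent noise. Assigning that noise to the side of $W_a$ and using (F1) again, the two families are independent given $(\cG_{k,r},W_t)$.

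Now let $a,b$ be layers of one window of $C$, and let $t=\lfloor(a+b)/2\rfloor$. Then $\xi_{C,a}$ and $\xi_{C,b}$ are uncorrelated given $(\cG_{k,r},W_t)$. This includes the case $a=b=t$, in which both are determined. By the law of total covariance,
\[
\E\,\mathrm{Cov}(\xi_{C,a},\xi_{C,b}\,|\,\cG_{k,r})=\E\big[D^t_{C,a}D^t_{C,b}\big]\le\tfrac12\E(D^t_{C,a})^2+\tfrac12\E(D^t_{C,b})^2 .
\]
Sum over all ordered pairs $(a,b)$ and all windows. For fixed $a$, each $t$ arises from at most two values of $b$. Hence $\mathcal E_k(r)\le2\sum_t\E\|D^t\|^2$, and (\ref{eq:immse}) finishes the proof.
\end{proof}

\begin{lemma}\label{le:unc}
For $k_0\le k\le K$ and $r\in[r_k,r_{k-1}]$, we have $r\,\mathcal E_k(r)\ge2^k|\cC_k|-O(n/L)$.
\end{lemma}

\begin{proof}
We may assume $\cC_k\ne\emptyset$. Write $s=s_k$ and $m=m_k$, and let $N$ be the total number of windows. Then
\[
2^k|\cC_k|-O(n/L)\le Nm\le n .
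\]
Put $A=\tau s^{(1-\alpha)/2}/(2L^2)$, so that $L\le rmA^2\le4L$.

For the $j$-th window, define $\ub_j$ on the spine of its block. It equals $-A/s$ in the first $s$ layers of the segment, $A/s$ in the last $s$ layers, and zero elsewhere. These vectors lie in $\cS$, have disjoint supports, and satisfy $\|\ub_j\|\le\|\ub_j\|_p\le\tau/L^2$. Take $X^0$, $\theta$ and $\theta'$ from Lemma \ref{le:leak}, with $\varsigma=1/L$.

At each level $k'\ge k$, at most one long block $C'$ meets the support of $\ub_j$, and it then contains the whole support. For this block, $\ub_j(C'_t)$ equals $A$ for $t$ in the window, lies in $[0,A]$ on the rest of the segment, and vanishes for all other $t$. In particular, if $w$ is the $j$-th window and $C$ is its block, then
\begin{equation}\label{eq:window}
\sum_{t\in w}X(C_t)=mA\,\theta_j+\sum_{t\in w}X^0(C_t).
\end{equation}

Every noisy coordinate in $\cG_{k,r}$ has the form $\sqrt\gamma\,(X(C'_t)-\Delta(C'_t))+Z$. The number $\gamma$ depends only on the level, and its values over the levels add up to at most $r$. Split $Z=Z'+Z''$ into independent Gaussians with variances $1-1/L$ and $1/L$. Let $O'$ collect the variables $\sqrt\gamma\,X(C'_t)+Z'$, and let $O''$ collect the variables $-\sqrt\gamma\,\Delta(C'_t)+Z''$. Then $\cY=(X^0,\cF_k,O'',O')$ determines $\cG_{k,r}$.

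We bound the information that $\cY$ carries about $\theta'$. By Lemma \ref{le:leak}, $(X^0,\Pi)$ contributes $O(N/L+1)$. By (\ref{eq:grid}), the rest of $\cF_k$ adds at most $B_k\le n/(mL)$. By (F3), (\ref{eq:err}) and (\ref{eq:small}), $O''$ adds at most $32n/(mL^2)$. Since $mL\le n$, we obtain
\[
\iota:=I(\theta';X^0,\cF_k,O'')=O\big(n/(mL)\big).
\]
Given $X^0$, the vector $O'$ is a linear Gaussian observation of $\theta$. After normalizing the noise, its Gram matrix has diagonal entries at most $\chi=r(m+2s)A^2/(1-1/L)$. The noise in $O'$ is independent of everything else, so $O'$ adds at most $I(\theta;O'\,|\,X^0)$. By Hadamard's inequality this is at most $\frac N2\log(1+\chi)$. Now (F2) gives
\[
\mmse(\theta\,|\,\cY)+\frac N{L^2}=\mmse(\theta'\,|\,\cY)\ge\frac{N\,2^{-2\iota/N}}{1+\chi}\ge\frac{N-2\iota}{1+\chi}.
\]
We have $rmA^2\le1+\chi\le rmA^2(1+O(1/L))$ and $rmA^2\le4L$. Therefore
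\begin{equation}\label{eq:true}
r\,m^2A^2\mmse(\theta\,|\,\cY)\ge Nm-O(n/L).
\end{equation}

By (\ref{eq:window}), $m^2A^2\mmse(\theta\,|\,\cY)$ is the least total error in estimating the sums $\sum_{t\in w}X(C_t)$ from $\cY$. These differ from the sums in $\mathcal E_k(r)$ by $\sum_{t\in w}\Delta(C_t)$. By the Cauchy--Schwarz inequality, (\ref{eq:err}) and (\ref{eq:small}), these differences have total second moment at most $m2^kn\nu\le32n/(rL^3)$. The triangle inequality in mean square yields
\[
\sqrt{r\,\mathcal E_k(r)}\ge\sqrt{r\,m^2A^2\mmse(\theta\,|\,\cY)}-\sqrt{32n/L^3}.
\]
Together with (\ref{eq:true}) and $Nm\le n$, this proves the lemma.
\end{proof}

Since $\frac14\log(r_{k-1}/r_k)=c_p$ and there are at most $L$ stages, the chain rule and Lemmas \ref{le:pair} and \ref{le:unc} give
\begin{equation}\label{eq:sumI}
\sum_tI(W_t;\cG\,|\,\Pi)\ge\sum_{k=k_0}^K\sum_tI(W_t;O_k\,|\,\cH_k)\ge c_p\sum_{k=k_0}^K2^k|\cC_k|-O(n).
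\end{equation}

On the other hand, $\cG$ carries little information in total:
\begin{equation}\label{eq:totI}
I(W;\cG\,|\,\Pi)=O(n).
\end{equation}
To see this, first reveal $\cF_{2\log L}$. It contains $\cF_{k_0}$, and by (\ref{eq:grid}) it costs at most $n$ bits. Let $t^+$ be the least multiple of $L^2$ that is at least $t$. The variable $\xi_{C,t^+}$ is now known, where $C_{t^+}=\emptyset$ and $\xi_{C,t^+}=0$ if $t^+$ is beyond the slab. Moreover,
\[
\xi_{C,t}-\xi_{C,t^+}=X(C_t\setminus C_{t^+})-\Delta(C_t)+\Delta(C_{t^+}).
\]
At each level, an agent lies in $C_t\setminus C_{t^+}$ for fewer than $L^2$ values of $t$. The bound (\ref{eq:err}) also holds with $t^+$ in place of $t$, by the same proof. By (F3), the observations $O_k$ add at most
\[
\sum_{k=k_0}^K(r_{k-1}-r_k)\big(3\tau^2L^2n+6\cdot2^kn\nu\big)
\]
bits. This is $O(n)$, by (\ref{eq:small}) and $r_{k_0-1}\le16/(\tau^2L^2)$. Thus (\ref{eq:totI}) holds.

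Let $W_\circ$ collect the strings on links within a layer. Then
\begin{align*}
B&\ge\sum_tH(W_t\,|\,\Pi)+H(W_\circ\,|\,\Pi)\\
&\ge\sum_tI(W_t;\cG\,|\,\Pi)+H(W\,|\,\cG)\\
&=\sum_tI(W_t;\cG\,|\,\Pi)+H(W\,|\,\Pi)-I(W;\cG\,|\,\Pi).
\end{align*}
With (\ref{eq:sumI}) and (\ref{eq:totI}), this proves (\ref{eq:top}).

\subsection{Proof of Theorem \ref{th:lower}}

The levels $k<k_0$ contribute at most $k_0n=O(n\log L)$ to $\sum_k2^k|\cC_k|$. Hence (\ref{eq:top}) and Lemmas \ref{le:main} and \ref{le:forest} give
\[
B\ge\frac{n-q}2\log\Gamma+c_p\Lambda(2^K)-O(n\log L).
\]
By the maximality of $K$, either $2^{K+1}>n$, or $\alpha>0$ and $2^{K+1}>(\Gamma/L^{12})^{1/\alpha}$. In both cases $\Lambda(\Gamma^{1/\alpha})\le\Lambda(2^K)+O(n\log L)$. This proves the lower bound, and Theorem \ref{th:ac} supplies the matching upper bound. \qed

\end{document}
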